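# Optimal Bernoulli Graph Bounds for Sparse Random Graphs with Motif Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

A random graph with dependent edges can be bounded between two Bernoulli graphs by taking the extreme values of its conditional edge probabilities. For models with triangle or 4-cycle terms of fixed strength, one of these bounds is typically vacuous. We determine the best bounds that hold with high probability for a class of sparse models of this kind. The tool is a sufficient condition for stochastic domination, weaker than Holley's, which lets clusters of overlapping motifs take the place of single edges.

Suppose that the motifs are strictly 2-balanced, as cycles and cliques are. Consider two models whose probabilities factor over clusters, whose clusters have subpolynomial size, and whose cluster weights are at most those of a Bernoulli graph in which a typical edge lies in no motif. We show that the first model can be coupled inside the second, with high probability, if the clusters that occur in it have smaller weight by a fixed factor per edge. Under a regularity assumption on the second model, this condition is also necessary, up to a factor per edge arbitrarily close to one. Interactions may have either sign. For homogeneous models with fixed interactions and edge density of order a fixed power of the population size, the optimal Bernoulli bounds are given by a minimum and a maximum over finitely many small graphs. We apply the results to triadic clustering, to partner exchange taboos, and to affiliation networks, where they extend the Riordan–Heckel clique coupling to the best possible density exponent.

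*Keywords:* random graphs, exponential families, Bernoulli graphs, stochastic domination, social networks

## 1 Introduction

One way to study a network model with dependent edges is to couple it between two graphs with independent edges. Every monotone property of the model is then constrained by classical random graph theory. Butts (2010) developed this approach for exponential family random graph models (ERGMs), using the smallest and largest conditional probability of each edge. These extremes are often attained at graphs that the model almost never produces. In his model of a taboo on partner exchange among $N$ people, any fixed penalty on 4-cycles drives the lower edge probability down to $\exp(-\Theta(N^2))$. A positive coefficient on the usual shared partner statistic drives the upper edge probability to one. It is thus natural to ask which Bernoulli graphs really do bound such a model.

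Earlier work answers this question in other settings. The extreme-conditional bound is a case of the criterion of Holley (1974). Liggett et al. (1997) and Ray and Spinka (2023) obtain further bounds by thinning a process before examining its conditional probabilities. Liggett and Steif (2006) find optimal bounds for stationary or exchangeable measures satisfying positive dependence conditions. Dense ERGMs with nonnegative interactions behave like mixtures of Bernoulli graphs (Bhamidi et al., 2011; Chatterjee and Diaconis, 2013), and couplings are given by Bresler et al. (2024) and Winstein (2026). In that theory, each copy of a motif has a vanishing effect. Building on Li (2026), Fang and Wang (2026) show that upper bounds on inclusion probabilities yield a Bernoulli upper bound, up to a constant, for a *thinned* copy of an arbitrary random set. None of these results identifies the best upper and lower bounds for a sparse model whose motifs have effects of constant size and arbitrary sign.

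Here we do so, by treating the more general problem of when one such model is contained in another. Theorem 1 replaces Holley's worst case over configurations by a worst case over decreasing events. Theorem 2 applies it to clusters of overlapping motifs, giving an exact comparison at every finite $N$. Theorem 3 is the main result. For the dilute, factorizing models defined below, it reduces containment to a comparison of cluster weights, with a regularity assumption needed for the converse. In the homogeneous case (Corollary 1), the extreme effect of *one* edge is replaced by the extreme *average* effect per edge among the clusters that occur. For the pure 4-cycle taboo with baseline edge odds $z$, coefficient $\theta<0$, and constant mean degree, the optimal lower bound is $ze^{\theta/4}$ to leading order. Degree statistics are allowed in the sufficient conditions, but we do not claim optimality when they are present.

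### 1.1 Couplings, Motifs, and Clusters

We identify a simple graph $y$ on $\{1,\dots,N\}$ with its edge set. Thus $|y|$ is its number of edges, and $v(y)$ denotes its number of non-isolated vertices. The homogeneous Bernoulli graph with edge probability $q$ is $G(N,q)$.

We write $X\preceq Y$ if the random sets $X$ and $Y$ can be coupled so that $X\subseteq Y$ always. We write $X\preceq_a Y$ if they can be coupled so that $X\subseteq Y$ *with high probability* (whp), meaning with probability tending to one as $N\to\infty$. In that case $\Pr(X\in\mathcal U)\le\Pr(Y\in\mathcal U)+o(1)$ uniformly over increasing properties $\mathcal U$. A lower and an upper bound for $Y$ can be realized together, by drawing them independently given $Y$.

Fix a family $\mathcal F$ of graphs called *motifs*, each with at least two edges. An example is the family of all triangles. Link two edges of $y$ if some motif $F\subseteq y$ contains both. The classes of the resulting equivalence relation are the *clusters of $y$*. An edge lying in no motif is a cluster by itself, and any graph with exactly one class is called a *cluster*. Deleting some clusters of $y$ leaves a graph whose clusters are the remaining ones. A cluster contained in $y$ lies within a single cluster of $y$.

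### 1.2 Cluster Bounds for Exponential Family Models

Let $Y$ have probability mass function (pmf) $\nu$. We say that $Y$ has *cluster bounds* $0\le w^-\le w^+<\infty$ if

$$w^-(C)\,\nu(y\setminus C)\;\le\;\nu(y)\;\le\;w^+(C)\,\nu(y\setminus C)\tag{1}$$

for every graph $y$ and every cluster $C$ of $y$. We say that $Y$ *factorizes* if

$$\nu(y)\propto\prod_{C\text{ a cluster of }y}w(C),\tag{2}$$

in which case we take $w^-=w^+=w$.

An ERGM $\nu(y)\propto\exp(\theta^Tt(y))$ factorizes whenever its statistics are sums over clusters. This covers edge counts, dyadic covariates, and motif counts. When triangles are motifs, it also covers edgewise shared partner statistics. Zero weights express support constraints such as a fixed bipartition or a ban on a motif. A Bernoulli graph with probabilities $q_e<1$ factorizes with $w(C)=\prod_{e\in C}q_e/(1-q_e)$. Degree statistics generally give $w^-<w^+$.

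Factorizations of this kind go back to Baddeley and Møller (1989), and related realization-dependent neighborhoods are used by Pattison and Robins (2002). Clusters of overlapping subgraphs are also central to Stark and Wormald (2018).

## 2 Comparison Theorems for Random Graphs

### 2.1 An Averaged Domination Criterion

Let $I$ be a finite set, and write $x+i$ for $x\cup\{i\}$. A family of sets is *down-closed* if it contains all subsets of its members.

**Theorem 1.** *Let $X$ and $Y$ be random subsets of $I$ whose pmfs $\mu$ and $\nu$ have down-closed supports. Suppose that*

$$\mu(x+i)\sum_{u\in\mathcal D,\;u\supseteq x}\nu(u)\;\le\;\mu(x)\sum_{u\in\mathcal D,\;u\supseteq x}\nu(u+i)\tag{3}$$

*for every $i\in I$, every $x\subseteq I\setminus\{i\}$, and every down-closed family $\mathcal D$ of subsets of $I\setminus\{i\}$. Then $X\preceq Y$.*

*Proof.* Taking $\mathcal D$ to be the subsets of $x$ gives $\mu(x+i)\nu(x)\le\mu(x)\nu(x+i)$. Since $\nu(\emptyset)>0$, induction shows that $\nu(x)>0$ whenever $\mu(x)>0$.

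Choose $a\ge0$ with $\mu(x+i)\le a\mu(x)$ for all $i\notin x$. Fix $s\in(0,1)$ and put $A=s(1+a)/(1-s)$. Let $\Phi$ be the set of nonnegative functions $\varphi$ on subsets of $I$ with

$$\varphi(\emptyset)=1,\qquad\varphi(x+i)\le A\varphi(x)\quad(i\notin x).$$

This set is nonempty, compact, and convex. For $\varphi\in\Phi$, define

$$Z(u)=\sum_{x\subseteq u}\varphi(x),\qquad S(x)=\sum_{u\supseteq x}\frac{\nu(u)}{Z(u)},\qquad(T\varphi)(x)=s^{|x|}\,\frac{\mu(x)\,S(\emptyset)}{\mu(\emptyset)\,S(x)},$$

with $(T\varphi)(x)=0$ if $\mu(x)=0$. We have $Z\ge1$, and $S>0$ on the support of $\mu$, so $T$ is continuous.

We claim that $T$ maps $\Phi$ into itself. Fix $i\notin x$ with $\mu(x+i)>0$. The function $1/Z$ is decreasing, so it is a nonnegative combination of indicators of down-closed families. Moreover, $Z(u+i)\le(1+A)Z(u)$. Hence (3) gives

$$\begin{aligned}\mu(x+i)\,[S(x)-S(x+i)]&=\mu(x+i)\sum_{u\supseteq x,\;i\notin u}\frac{\nu(u)}{Z(u)}\\&\le\mu(x)\sum_{u\supseteq x,\;i\notin u}\frac{\nu(u+i)}{Z(u)}\;\le\;(1+A)\,\mu(x)\,S(x+i).\end{aligned}$$

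It follows that

$$\frac{(T\varphi)(x+i)}{(T\varphi)(x)}=s\,\frac{\mu(x+i)}{\mu(x)}\left(1+\frac{S(x)-S(x+i)}{S(x+i)}\right)\le s(a+1+A)=A,$$

which proves the claim.

By Brouwer's theorem, $T$ has a fixed point $\varphi$. Give each pair $x\subseteq u$ the mass $\varphi(x)\nu(u)/Z(u)$. Summing over $x$ gives $\nu(u)$. Summing over $u$ gives $\varphi(x)S(x)$, which is proportional to $s^{|x|}\mu(x)$. We have therefore coupled the pmf proportional to $s^{|x|}\mu(x)$ inside $\nu$. A subsequential limit of these couplings as $s\uparrow1$ proves the theorem. □

Holley's criterion, in its single-site form, asks that $\mu(x+i)\nu(u)\le\mu(x)\nu(u+i)$ for each $u\supseteq x$ with $i\notin u$. Summing gives (3). The gain is that (3) tolerates configurations $u$ into which $i$ cannot be inserted at all, provided that they are rare.

The coupling above is a matrix scaling in the sense of Sinkhorn (1964), and the use of Brouwer's theorem to find a scaling goes back to Menon (1967). The idea of following an invariant class of functions through the scaling equations is used by Fathi et al. (2020), where the invariant property is convexity.

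### 2.2 Bounds from Cluster Odds

Now let $I$ be the set of all clusters. Identify each graph with its set of clusters, and give probability zero to subsets of $I$ that do not arise in this way. We write $\sqsubseteq$ for inclusion of sets of clusters. A cluster cannot be inserted into a graph if it would overlap or merge with the clusters already there. We measure this risk with independent variables.

Given $w^+$, select each cluster $C'$ independently with probability $w^+(C')/(1+w^+(C'))$. Let $R_C$ be the union of the selected clusters other than $C$. If the edge $e$ belongs to the cluster $C$ of a graph $x$, put

$$\delta_e(x)=\Pr\big(e\in R_C,\text{ or some motif }F\ni e\text{ has }F\subseteq x\cup R_C\text{ and }F\not\subseteq x\big).$$

**Lemma 1.** *Let $\nu$ have cluster bounds $w^\pm$. Let $C$ be a cluster of a graph $x$, and let $\mathcal D$ be a down-closed family of subsets of $I\setminus\{C\}$. Then*

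$$\sum_u\nu(u+C)\;\ge\;w^-(C)\prod_{e\in C}(1-\delta_e(x))\sum_u\nu(u),$$

*where both sums run over $u\in\mathcal D$ with $u\sqsupseteq x\setminus C$.*

*Proof.* We may assume that the sum on the right is positive. Draw $U$ from $\nu$ conditioned on the range of summation. Call a cluster of $U$ *extra* if it is not a cluster of $x\setminus C$. Deleting an extra cluster preserves the conditioning. By (1), each $C'$ is therefore extra with odds at most $w^+(C')$, given the status of all other clusters. Conditional probabilities given only some of the other clusters are averages of these full conditionals. Revealing the clusters in turn, as in Butts (2010, Theorem 1), thus couples the extra clusters inside the independent selection.

Suppose that none of the events defining $\delta_e(x)$, $e\in C$, occurs. Then $C$ is disjoint from $U$. Also, any motif in $U\cup C$ that meets $C$ lies in $x$, and hence in $C$. The clusters of $U\cup C$ are therefore those of $U$ together with $C$, and (1) gives $\nu(U+C)\ge w^-(C)\nu(U)$.

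These events are increasing in the independent selection. By the inequality of Harris (1960), none of them occurs with probability at least $\prod_{e\in C}(1-\delta_e(x))$. □

**Theorem 2.** *Let $Y$ have cluster bounds $w^\pm$, and define $\delta_e$ from $w^+$. Suppose that the pmf $\mu$ of a random graph $X$ satisfies*

$$\mu(x)\;\le\;w^-(C)\prod_{e\in C}(1-\delta_e(x))\;\mu(x\setminus C)\tag{4}$$

*for every graph $x$ and every cluster $C$ of $x$. Then $X$ and $Y$ can be coupled so that every cluster of $X$ is a cluster of $Y$. In particular, $X\preceq Y$.*

*Proof.* By (1) and (4), both laws have down-closed supports on $I$. Lemma 1 and (4) give (3), so Theorem 1 applies. □

When there are no motifs, clusters are single edges and $\delta_e=0$. For a model with positive pmf, taking $X$ or $Y$ to be Bernoulli then recovers the two bounds of Butts (2010).

### 2.3 The Stochastic Order of Sparse Models

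From now on, $\mathcal F$ consists of all copies of finitely many fixed connected graphs. Each of them is assumed *strictly 2-balanced*, meaning that

$$\frac{|J|-1}{v(J)-2}<\frac{|F|-1}{v(F)-2}\qquad\text{for all }J\subsetneq F\text{ with }|J|\ge2.$$

Cycles and cliques have this property. Put

$$f=\max_F|F|,\qquad\alpha_0=\max_F\frac{v(F)-2}{|F|-1}.$$

Thus $\alpha_0=1/2$ for triangles and $\alpha_0=2/3$ for 4-cycles. The letter $K$ denotes a constant, independent of $N$, which may change from line to line.

Fix sequences $\rho=o(N^{-\alpha_0})$ and $M=N^{o(1)}$, with $M$ a positive integer. The first condition says that a typical edge of $G(N,\rho)$ lies in no motif. Let $\mathcal S_M$ be the set of graphs whose clusters all have at most $M$ edges.

We call $Y$ *dilute*, with bounds $w^\pm$, if $Y\in\mathcal S_M$ whp and (1) holds on $\mathcal S_M$ with $w^+(C)\le\rho^{|C|}$. We call it *regular* if, in addition,

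$$w^+(C')\le\rho^{|C'\setminus C|}\,w^+(C)\qquad\text{for all clusters }C\subseteq C'\text{ with }|C'|\le M.$$

The cap $\rho$ may be crude, as it does not appear in the conclusions.

Two estimates are needed. Define the *exposure* of an edge $e\in x$ by

$$\sigma_e(x)=\sum_{J:\;e\in J\subseteq x}\;\sum_{F\in\mathcal F:\;F\supsetneq J}\rho^{|F\setminus J|},$$

and set

$$L=\lceil4fM\log N\rceil,\qquad\Delta=\rho+\max_{|B|\le L,\;e\in B}\sigma_e(B).$$

The copies of a given motif $F$ contribute $O(N^{v(F)-v(J)}\rho^{|F|-|J|})$ to the inner sum. This is $o(1)$ for $J=\{e\}$. For $|J|\ge2$, strict 2-balance makes it $O(N^{-c})$ for some $c>0$, and at most $L^f=N^{o(1)}$ such sets $J\subseteq B$ contribute. Hence $\Delta\to0$. If $\rho\le N^{-\alpha_0-c}$ for some $c>0$, then $\Delta$ is at most a negative power of $N$.

**Lemma 2.** *There is a sequence $\gamma\to0$ such that the following hold for large $N$.*

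*(a) For every nonempty graph $A$, we have $\sum_B\rho^{|B|}\le((1+\gamma)\rho)^{|A|}$. The sum is over graphs $B\supseteq A$ with $|B|\le L$ all of whose clusters meet $A$.*

*(b) For $m\ge1$, the sum of $\rho^{|C|}$ over all clusters with $m<|C|\le L$ is at most $N^2(2^{f+1}\Delta)^{m/f}$.*

*Proof.* Given $B$, start a list with the edges of $A$ in a fixed order, and move a pointer along it. Suppose some motif in $B$ contains the current edge and is not yet wholly listed. Then append the missing edges of the first such motif, in the fixed order. Otherwise, advance the pointer. At the end, every motif in $B$ that meets the list is wholly listed. Since every cluster of $B$ meets $A$, the list is $B$.

Suppose that $j$ motifs are appended, and put $a=|A|$. The pointer positions at these steps form a nondecreasing sequence in $\{1,\dots,a+fj\}$. There are at most $\binom{a+(f+1)j}{j}$ such sequences. Fix one. At each step, the earlier choices determine the listed graph $B_0$ and the current edge $e$. The sum of $\rho^{|F\setminus B_0|}$ over the possible next motifs is at most $\sigma_e(B_0)\le\Delta$. The graphs requiring $j$ steps therefore contribute at most

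$$\rho^a\binom{a+(f+1)j}{j}\Delta^j.$$

For (a), use $\binom nj\le(1+s)^ns^{-j}$ with $s=\sqrt\Delta$. Summing over $j$ gives $\rho^a(1+s)^a(1+O(s))$. For (b), let $A$ range over single edges, note that $j\ge m/f$, and bound the binomial coefficient by $2^{1+(f+1)j}$. □

Stopping this procedure early shows that a cluster with more than $m$ edges contains a cluster with between $m+1$ and $m+f$ edges. Provided that $m+f\le L$, it follows that

$$\Pr(B\subseteq X)\le K\rho^{|B|}\text{ for all }|B|\le m+f\quad\Longrightarrow\quad\Pr(X\notin\mathcal S_m)\le KN^2(2^{f+1}\Delta)^{m/f}.\tag{5}$$

This bound tends to zero for $m=\lceil\log N\rceil$. If $\rho\le N^{-\alpha_0-c}$, it does so for a large constant $m$. In particular, any $X\preceq G(N,\rho)$ has clusters of at most logarithmic size whp.

**Lemma 3.** *Let $X$ have cluster bounds with $w^+(C)\le\rho^{|C|}$ for all $C$, and $w^+(C)=0$ for $|C|>M$.*

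*(a) The probabilities defined from $w^+$ satisfy $\delta_e(x)\le K(\rho+\sigma_e(x))$ for all $x$ and $e\in x$.*

*(b) Whp, $\sigma_e(X)\le3\cdot4^f\Delta$ for all $e\in X$.*

*Proof.* (a) If $A\subseteq R_C$, then $A$ can be partitioned into parts lying in distinct selected clusters. Apply Lemma 2(a) to each part. For $|A|\le f$, this gives $\Pr(A\subseteq R_C)\le f^f(2\rho)^{|A|}$. Now sum over $A=\{e\}$ and over $A=F\setminus x$, where $e\in F\not\subseteq x$.

(b) By (1), a given graph $B$ is a union of clusters of $X$ with probability at most $\rho^{|B|}$. Considering the union of the clusters that meet $A$, Lemma 2(a) gives

$$\Pr(A\subseteq X)\le(2\rho)^{|A|}\qquad\text{for }|A|\le L/M.$$

We now use a moment argument in the style of Janson et al. (2004). Fix $e$, and put $k=\lceil3\log N\rceil$. Summing over pairs with $e\in J_i\subsetneq F_i$,

$$\mathbf E\,\sigma_e(X\cup\{e\})^k\le\sum_{(J_1,F_1),\dots,(J_k,F_k)}(2\rho)^{|J_1\cup\dots\cup J_k|-1}\prod_{i=1}^k\rho^{|F_i\setminus J_i|}.$$

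Put $B=\{e\}\cup J_1\cup\dots\cup J_{i-1}$. Summation over the $i$th pair contributes a factor

$$\sum_{(J,F)}\rho^{|F\setminus J|}(2\rho)^{|J\setminus B|}\le2^f\sum_{(J,F)}\rho^{|F\setminus(J\cap B)|}\le4^f\sigma_e(B)\le4^f\Delta.$$

The middle inequality holds because at most $2^f$ sets $J$ correspond to given $F$ and $J\cap B$. The moment is thus at most $(4^f\Delta)^k$. By Markov's inequality, $\sigma_e(X\cup\{e\})$ exceeds $3\cdot4^f\Delta$ with probability at most $3^{-k}\le N^{-3}$. A union bound over $e$ completes the proof. □

**Theorem 3.** *Let $X$ and $Y$ be dilute, with bounds $w_X^\pm$ and $w_Y^\pm$.*

*(i) Suppose that, for some fixed $\varepsilon>0$, whp every cluster $C$ of $X$ satisfies*

$$w_X^+(C)\le e^{-\varepsilon|C|}\,w_Y^-(C).\tag{6}$$

*Then $X\preceq_aY$.*

*(ii) Suppose that $Y$ is regular and $X\preceq_aY$. Then, for every fixed $\varepsilon>0$, whp every cluster $C$ of $X$ satisfies*

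$$w_X^-(C)\le e^{\varepsilon|C|}\,w_Y^+(C).\tag{7}$$

*Proof.* Condition both models on $\mathcal S_M$. This changes their laws by $o(1)$ in total variation. The conditioned laws satisfy (1) for every graph, once the bounds are set to zero for $|C|>M$. Lemma 3 therefore applies to both.

(i) Let $\mathcal T$ consist of the graphs $x\in\mathcal S_M$ whose clusters all satisfy (6) and whose edges all satisfy $\sigma_e(x)\le3\cdot4^f\Delta$. By hypothesis and Lemma 3(b), $X\in\mathcal T$ whp. Let $\mu$ be the law of $X$ conditioned on $\mathcal T$. Since $\mathcal T$ is closed under deletion of clusters,

$$\mu(x)\le e^{-\varepsilon|C|}\,w_Y^-(C)\,\mu(x\setminus C)$$

for every $x\in\mathcal T$ and every cluster $C$ of $x$. For these $x$, Lemma 3(a) applied to $Y$ gives $1-\delta_e(x)\ge1-K\Delta\ge e^{-\varepsilon}$ for large $N$. Thus (4) holds on $\mathcal T$, and it is trivial elsewhere. Theorem 2 couples the conditioned laws exactly, so $X\preceq_aY$.

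(ii) For a family $\mathcal B$ of clusters with at most $M$ edges, let $P(\mathcal B)$ be the probability that $X$ has a cluster in $\mathcal B$. Apply Lemma 1 to the law of $X$, with $x=C\in\mathcal B$ and with $\mathcal D$ the sets of clusters that avoid $\mathcal B$. Here $\delta_e(C)\le K\Delta$ by Lemma 3(a). Summed over $C\in\mathcal B$, the left sides give the probability that $X$ has exactly one cluster in $\mathcal B$. Hence

$$P(\mathcal B)\;\ge\;(1-P(\mathcal B))\sum_{C\in\mathcal B}(1-K\Delta)^{|C|}\,w_X^-(C).\tag{8}$$

On the other hand, regularity and Lemma 2(a) give

$$\Pr(C\subseteq Y)\le\sum_{C'\supseteq C}w_Y^+(C')\le(1+\gamma)^{|C|}\,w_Y^+(C).\tag{9}$$

Suppose that, along a subsequence, $X$ has a cluster violating (7) with probability at least $b>0$. Decrease $b$ so that $(1-b)e^{\varepsilon/2}>1$. Each individual cluster occurs with probability at most $\rho$. We can therefore choose a family $\mathcal B$ of violating clusters with $P(\mathcal B)\to b$. For large $N$, (8), (9), and the failure of (7) yield

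$$P(\mathcal B)\ge(1-P(\mathcal B))\,e^{\varepsilon/2}\,\Pr(Y\text{ contains a member of }\mathcal B).$$

Since $X\preceq_aY$, the last probability is at least $P(\mathcal B)-o(1)$. Taking limits gives $b\ge(1-b)e^{\varepsilon/2}b$, a contradiction. □

For factorizing models, (6) and (7) differ only in the sign of $\varepsilon$, which amounts to a small shift of the edge parameter. If one of the two models is Bernoulli, they are linear inequalities in its edge log-odds. The theorem thus describes inhomogeneous Bernoulli bounds as well as homogeneous ones.

### 2.4 Optimal Homogeneous Bounds

Let $g$ be a real function of the isomorphism type of a cluster, independent of $N$ and equal to zero on a single edge. Consider the model

$$\Pr(Y=y)\propto z^{|y|}\exp\Big(\sum_{C\text{ a cluster of }y}g(C)\Big).\tag{10}$$

Let $\mathcal H_\alpha$ be the set of cluster types $H$ with $v(H)\ge\alpha|H|$.

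**Corollary 1.** *Let $z=\Theta(N^{-\alpha})$ with $\alpha_0<\alpha<2$. Suppose that $g(C)\le K|C|$ for all $C$, and that whp all clusters of $Y$ have at most $N^{o(1)}$ edges. Then $\mathcal H_\alpha$ is finite. Put*

$$\kappa_-=\min_{H\in\mathcal H_\alpha}\frac{g(H)}{|H|},\qquad\kappa_+=\max_{H\in\mathcal H_\alpha}\frac{g(H)}{|H|}.$$

*For fixed $c>0$:*

- *$G(N,cz)\preceq_aY$ holds if $c<e^{\kappa_-}$ and fails if $c>e^{\kappa_-}$.*
- *$Y\preceq_aG(N,cz)$ holds if $c>e^{\kappa_+}$ and fails if $c<e^{\kappa_+}$.*

*Proof.* Take $\rho=Kz$ with $K$ large. By Lemma 2(b), there is a constant $m$ for which the sum of $\rho^{|C|}$ over $m<|C|\le L$ tends to zero. Together with the hypothesis on $Y$ and (5), this shows that both $Y$ and $G(N,cz)$ lie in $\mathcal S_m$ whp. We may therefore take $M=m$. Only finitely many values of $g$ are now relevant, so both models are dilute and regular after enlarging $K$.

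In either model, the copies of a fixed type $H$ have total weight $\Theta(N^{v(H)-\alpha|H|})$. This is bounded away from zero for $H\in\mathcal H_\alpha$. Since $L\to\infty$, such types have at most $m$ edges, and $\mathcal H_\alpha$ is finite. By (8), each of them occurs as a cluster with probability bounded away from zero. The other types with at most $m$ edges have total weight $o(1)$ and are absent whp.

The weights of a cluster $C$ in the two models are $z^{|C|}e^{g(C)}$ and $((1+o(1))cz)^{|C|}$. All four assertions now follow from Theorem 3. □

The same proof applies to graphs on a fixed bipartition with both parts of order $N$, with $\mathcal H_\alpha$ restricted to bipartite types.

The condition on $g$ is a form of stability (compare Schweinberger, 2011). The condition on cluster sizes is necessary for any upper bound $G(N,O(z))$, by (5). Both hold automatically if adding an edge can raise the exponent in (10) by at most a constant, since then $Y\preceq G(N,Kz)$. In particular, they hold for all penalties on motif counts.

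The exponent $\alpha_0$ cannot be lowered. Take a single motif $F$ with count $t_F$ and coefficient $\theta<0$, and suppose $N^{-\alpha_0}\ll z\le1$. The normalizing constant in (10) is at least one, so

$$\Pr\big(t_F(Y)\ge N^2z/|\theta|\big)\le e^{-N^2z}(1+z)^{N^2/2}\to0.$$

For fixed $c\in(0,1)$, however, Chebyshev's inequality shows that $G(N,cz)$ whp contains $\Theta(N^{v(F)}z^{|F|})\gg N^2z$ copies of $F$. No lower bound within a constant factor of $z$ then exists.

## 3 Applications

We first revisit the two homogeneous examples of Butts (2010), and then turn to networks generated by group membership.

### 3.1 Triadic Clustering and Shared Partners

Let the motifs be triangles. To prevent runaway density, Butts (2010) gives the triangle count the coefficient $3\theta/N$, with $\theta>0$. In the sparse case, his bounds differ by an asymptotic factor of $e^{3\theta}$.

Suppose $z=o(N^{-1/2})$. His upper bound and (5) make the model dilute with $M=\lceil\log N\rceil$. A cluster $C$ has at most $|C|^2$ triangles, so for $|C|\le M$ its weight is $((1+o(1))z)^{|C|}$. Theorem 3 gives

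$$G(N,(1-\varepsilon)z)\preceq_aY\preceq_aG(N,(1+\varepsilon)z)$$

for every fixed $\varepsilon\in(0,1)$. The gap therefore closes throughout this range.

A statistic with a lasting effect is the geometrically weighted edgewise shared partner count (Hunter and Handcock, 2006),

$$t(y)=e^\lambda\sum_{ij\in y}\big[1-(1-e^{-\lambda})^{s_{ij}(y)}\big].$$

Here $\lambda>0$, and $s_{ij}(y)$ counts the common neighbors of $i$ and $j$. Give this statistic a fixed coefficient $\theta$, and let $z=\beta/N$. Joining the two hubs of $K_{2,N-2}$ raises $t$ by at least $2(N-2)$. For $\theta>0$, the extreme-conditional upper probability therefore tends to one.

The model has the form (10), with $g=\theta t$ and $g(C)\le|\theta|e^\lambda|C|$. We must check that its clusters are small. Take $\rho=Kz$ large enough that $w(C)\le\rho^{|C|}$ for all $C$.

Given a cluster on $v\ge4$ vertices, order its vertices as follows. Begin with the ends of an edge. Keep the edges among the chosen vertices listed by the position of their later endpoint, then of their earlier one. Repeatedly append a new vertex that forms a triangle with the earliest possible listed edge. This reaches every vertex, since otherwise the listed edges would be a proper union of clusters.

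The list positions used are nondecreasing, so they can be chosen in at most $2^{|C|+v}\le4^{|C|}$ ways. They account for $2v-3$ edges. The cluster is determined by these positions, the vertex sequence, and the set of remaining edges. Clusters on $v\le N$ vertices thus have total weight at most

$$N^v(4\rho)^{2v-3}(1+4\rho)^{v^2/2}\le K^vN^{3-v}.$$

The sum over $v\ge4$ is $O(1/N)$, so Corollary 1 applies.

The set $\mathcal H_1$ consists of the edge and the triangle, and $g=3\theta$ on the triangle. The optimal lower and upper edge probabilities are therefore, to leading order,

$$\frac\beta N\min(1,e^\theta)\qquad\text{and}\qquad\frac\beta N\max(1,e^\theta),$$

for every value of the decay parameter $\lambda$.

### 3.2 Partner Exchange Taboos in Bipartite Graphs

Consider a bipartition with both parts of order $N$, and write $G_b(q)$ for the Bernoulli graph on it. The contact model of Butts (2010, Section 3.2) is

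$$\Pr(Y=y)\propto z^{|y|}\exp\big(\theta_2t_c(y)+\theta_3t_{C_4}(y)\big),\qquad\theta_2,\theta_3\le0.$$

Here $t_c$ counts vertices of degree greater than one, and $t_{C_4}$ counts 4-cycles, which we take as the motifs. For fixed $\theta_3<0$, an exact bound $G_b(q)\preceq Y$ forces $q\le\exp(-\Omega(N^2))$, as one sees by comparing the probabilities of the complete bipartite graph. A useful lower bound must therefore allow an exceptional event.

First let $\theta_2=0$, and build a cluster by adding overlapping 4-cycles. Two cycles give either the domino (6 vertices, 7 edges, 2 cycles) or $K_{2,3}$ (5 vertices, 6 edges, 3 cycles). For these graphs, $5v(H)-4|H|$ equals 2 and 1. Each further cycle that adds an edge lowers this quantity by at least 2. Hence no larger cluster belongs to $\mathcal H_\alpha$ when $\alpha>4/5$. Corollary 1 gives the values in Table 1. It gives the answer for any other $\alpha\in(2/3,1]$ by a finite enumeration.

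| $z=\Theta(N^{-\alpha})$ | Decisive cluster | Optimal lower bound | Optimal upper bound |
|---|---|---|---|
| $6/7<\alpha\le1$ | 4-cycle | $ze^{\theta_3/4}$ | $z$ |
| $5/6<\alpha\le6/7$ | domino | $ze^{2\theta_3/7}$ | $z$ |
| $4/5<\alpha\le5/6$ | $K_{2,3}$ | $ze^{\theta_3/2}$ | $z$ |

*Table 1: Leading-order optimal Bernoulli bounds for a fixed 4-cycle penalty.*

With $\theta_2<0$, the model no longer factorizes. For clusters respecting the bipartition, it has the bounds

$$w^-(C)=z^{|C|}\exp\big(\theta_2v(C)+\theta_3t_{C_4}(C)\big),\qquad w^+(C)=z^{|C|}.$$

It is dilute for $z=o(N^{-2/3})$, because $Y\preceq G_b(z)$. When $z=\Theta(1/N)$, the clusters of $G_b(cz)$ are whp single edges and 4-cycles. Theorem 3(i) then gives

$$G_b(cz)\preceq_aY\qquad\text{for }c<\exp\big(\min\{2\theta_2,\;\theta_2+\theta_3/4\}\big).$$

We can also settle whether the taboo alone can prevent a giant component, a possibility that the extreme-conditional bound leaves open. Let $X^\circ$ consist of the edges of $G_b(q)$ that lie in no 4-cycle. Deleting such an edge from $G_b(q)$ leaves all other clusters unchanged. Hence $X^\circ$ has upper cluster bound $q/(1-q)$ on single edges, and zero on other clusters. By Theorem 3(i),

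$$X^\circ\preceq_aY\qquad\text{if }q=cz,\quad c<e^{2\theta_2},\quad z=o(N^{-2/3}).$$

This holds even for an absolute ban, $\theta_3=-\infty$.

At constant mean degree, $X^\circ$ omits a bounded expected number of edges. Deleting $o(N)$ edges changes the size of the largest component of $G_b(q)$ by $o(N)$ whp (Bollobás et al., 2007, Theorem 3.9). Thus, whenever the concurrency-only bound $G_b(ze^{2\theta_2})$ is strictly supercritical, $Y$ has a giant component whp, however strong the taboo.

Finally, Theorem 3 compares two taboo models directly. Write $Y(z,\theta_3)$ for the model with $\theta_2=0$. If $z\le(1-\varepsilon)z'$ for fixed $\varepsilon>0$, $z'=o(N^{-2/3})$, and $-\infty\le\theta_3\le\theta_3'\le0$, then

$$Y(z,\theta_3)\preceq_aY(z',\theta_3').$$

This includes Bernoulli graphs conditioned to have no 4-cycle.

### 3.3 Networks Generated by Group Membership

Let each set of $r\ge3$ vertices form a group independently with probability $\pi$. Let $X$ join every pair of vertices that share a group, and put $f=\binom r2$. Riordan (2022) for $r\ge4$, and Heckel (2021) for $r=3$, showed that $X\preceq_aG(N,p)$ for some $\pi\sim p^f$. Their results cover $p\le N^{-2/r+\eta}$ for a small constant $\eta>0$. Theorem 3 reaches the exponent $2/(r+1)$.

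**Corollary 2.** *Fix $r\ge3$, $\varepsilon\in(0,1)$, and $c>0$. If $p\le N^{-2/(r+1)-c}$ and $\pi=(1-\varepsilon)p^f$, then $X\preceq_aG(N,p)$.*

*Proof.* Take the copies of $K_r$ as motifs, so that $\alpha_0=2/(r+1)$. Every group's clique lies within one cluster of $X$. Therefore $X$ factorizes, with

$$w(C)=\sum_{\mathcal G}\Big(\frac\pi{1-\pi}\Big)^{|\mathcal G|},$$

where $\mathcal G$ ranges over families of $r$-cliques with union $C$.

For a nonempty subgraph $J$ of an $r$-clique, the expected number of groups covering $J$ is $O(N^{r-v(J)}p^f)=O(p^{|J|})$. Summing over partitions of a graph $B$ of bounded size gives $\Pr(B\subseteq X)=O(p^{|B|})$. By (5), both $X$ and $G(N,p)$ lie whp in $\mathcal S_M$ for a constant $M$.

A family with union $C$ has $f|\mathcal G|\ge|C|$, with equality exactly when it partitions the edges of $C$. Let $D(C)$ be the number of such partitions. For $|C|\le M$,

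$$w(C)\le\big(D(C)(1-\varepsilon)^{|C|/f}+o(1)\big)\,p^{|C|}.$$

Thus both models are dilute with $\rho=Kp$. Moreover, (6) holds, with $\varepsilon/(2f)$ in place of $\varepsilon$, whenever $D(C)\le1$.

If $C$ has two distinct partitions, remove the cliques that they share. The remaining graph $T$ is nonempty, and its degrees are multiples of $r-1$. A vertex of degree exactly $r-1$ would lie in the same clique in both partitions, which is impossible. Hence $|T|\ge(r-1)v(T)$.

There are finitely many such types $T$ with at most $M$ edges. Each has $O((Np^{r-1})^{v(T)})=o(1)$ expected copies in $X$, because $2(r-1)/(r+1)\ge1$. So whp every cluster of $X$ has $D(C)\le1$, and Theorem 3(i) applies. □

The exponent is best possible. When $N^{-2/(r+1)}\ll p\ll1$, the edge density of $X$ is of order $\min\{1,N^{r-2}p^f\}$, which is much larger than $p$.

## 4 Conclusion

For regular, dilute models that factor over motif clusters, containment with high probability is decided by the weights of the clusters that occur, up to an arbitrarily small factor per edge. This replaces a condition on all increasing graph properties by an explicit comparison that involves no normalizing constant. For the homogeneous models of Corollary 1, it reduces the search for the best Bernoulli bounds to a finite calculation.

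The results have three main limits. With degree statistics, we obtain valid bounds but do not show that they are optimal. We do not determine the optimal constants at density $\Theta(N^{-\alpha_0})$, where a positive fraction of edges take part in motifs. Finally, the coupling comes from a fixed point theorem, so it bounds the behavior of a model without supplying an efficient way to simulate it.
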